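\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{On the Effective Condition Number of the Barzilai-Borwein Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On strongly convex quadratics with condition number $\kappa$, the worst-case $R$-linear rate of the Barzilai-Borwein (BB) method equals the steepest descent rate $\frac{\kappa-1}{\kappa+1}$. We prove that from almost every initial point the unmodified method converges at a rate of $1-\frac{1}{C\kappa_*}$, where $C$ is an absolute constant and $\kappa_*$ is an explicit effective condition number. This number never exceeds $\lambda_{n-1}/\lambda_1$, so it can be arbitrarily smaller than $\kappa$. The bound is nonasymptotic and gives a high-probability iteration complexity for random initialization. We also show that $\kappa_*$ is the correct order for the slowest trajectory outside our exceptional set. When the largest eigenvalue tends to infinity, the rate of that trajectory tends to exactly $\big(\frac{K-1}{K+1}\big)^{3/7}$, where $K=\lambda_{n-1}/\lambda_1$.
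\end{abstract}

\section{Introduction}\label{sec:intro}

The Barzilai-Borwein (BB) method \cite{BB} is a gradient method whose stepsize is computed from the last two iterates. It costs no more per iteration than the steepest descent (SD) method and is usually much faster. It is widely used in large-scale optimization \cite{Raydan97} and sparse reconstruction \cite{FNW}.

Its theory mostly concerns quadratics whose Hessian has eigenvalues $0<\lambda_1\le\dots\le\lambda_n$ and condition number $\kappa=\lambda_n/\lambda_1$. For $n=2$, convergence is $R$-superlinear from almost every initial point \cite{BB,Dai13}. For general $n$, Raydan \cite{Raydan93} proved convergence and Dai and Liao \cite{DL} proved that it is $R$-linear. Li and Sun \cite{LS} obtained the rate $1-\frac1\kappa$, together with an initial point whose rate is $\frac{\kappa-1}{\kappa+1}$. Yang and Yuan \cite{YY} recently proved that the latter is the exact worst-case asymptotic rate.

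The worst case therefore does not separate BB from SD. However, the slow initial point is very special, and Li and Sun asked whether generic initial points do better. Two recent papers address superlinear convergence. Gu \cite{Gu} characterized it for three unequally spaced eigenvalues and showed that it then holds on an open set of initial points. Li, Jiang and Hong \cite{LJH} showed that it fails on an open set of problems and initial points for every $n\ge4$. In general dimension, we know of no earlier almost-everywhere bound that improves on the order $1-\Theta(1/\kappa)$.

In this paper, we show that for every Hessian and almost every initial point, $\kappa$ can be replaced, up to an absolute constant, by
\begin{equation}\label{eq:kappa}
\kappa_*=\frac1{\lambda_1}\,\min_{1\le m<n}\,\max\left\{\lambda_m,\ \frac{(\lambda_n-\lambda_{m+1})^2}{\lambda_n}\right\}.
\end{equation}
Taking $m=n-1$ gives $\kappa_*\le\lambda_{n-1}/\lambda_1$. Thus an outlying largest eigenvalue, or a tight cluster of large eigenvalues, cannot push the generic rate toward one. From a Gaussian initial point, with probability at least $1-\eta$, the gradient is reduced by a factor $\epsilon$ within
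\begin{equation}\label{eq:complexity}
O\Big(\kappa_*\big(\log^2(2\kappa)+\log\tfrac1\epsilon\big)+\log\tfrac n\eta\Big)
\end{equation}
iterations. When $\kappa_*\ll\kappa$, the exceptional initial points are those whose gradient stays balanced between the two ends of the spectrum forever. For every such Hessian, we show that the worst rate among the remaining initial points is $1-\Theta(1/\kappa_*)$. For a single outlier, we determine the limit of this worst rate exactly.

Section \ref{sec:setting} fixes the notation, and Section \ref{sec:dynamics} explains the mechanism informally. Section \ref{sec:main} proves the main theorem. Section \ref{sec:examples} constructs the matching examples, Section \ref{sec:outlier} treats a single outlier, and Section \ref{sec:conclusion} concludes.

\section{The BB Method and the Effective Condition Number}\label{sec:setting}

Let $n\ge2$ and consider
\begin{equation}\label{eq:problem}
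\min_{x\in\mathbb R^n}\ f(x)=\tfrac12(x-x^*)^\top A(x-x^*),
\end{equation}
where $A$ is symmetric with eigenvalues $0<\lambda_1\le\dots\le\lambda_n$ and orthonormal eigenvectors $v_1,\dots,v_n$. Write $g_k=\nabla f(x_k)=\sum_i d_k^iv_i$. The BB method is $x_{k+1}=x_k-\alpha_kg_k$, where $\beta_k=1/\alpha_k$ is the Rayleigh quotient of the previous gradient. Hence
\begin{equation}\label{eq:bb}
d_{k+1}^i=\Big(1-\frac{\lambda_i}{\beta_k}\Big)d_k^i,\qquad
\beta_k=\frac{\sum_i\lambda_i(d_{k-1}^i)^2}{\sum_i(d_{k-1}^i)^2}.
\end{equation}
As in \cite{LS}, the first step is an SD step, that is, $g_{-1}=g_0$. If a gradient vanishes, all later gradients are set to zero. The \emph{rate} of $x_0$ is $\rho(x_0)=\limsup_k\|g_k\|^{1/k}$.

We call the number $\kappa_*\in[1,\kappa]$ in \eqref{eq:kappa} the \emph{effective condition number}. Multiplying $f$ by a positive constant does not change the iterates, so the proofs assume $\lambda_n=1$. Put $\delta=\sqrt{\kappa_*/\kappa}$ and let $m$ attain the minimum in \eqref{eq:kappa}. Then
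\begin{equation}\label{eq:clusters}
\lambda_1,\dots,\lambda_m\in(0,\delta^2],\qquad
\lambda_{m+1},\dots,\lambda_n\in[1-\delta,1],\qquad
\lambda_1=\frac{\delta^2}{\kappa_*}.
\end{equation}
We say that $A$ is \emph{separated} if $\delta\le1/20$. In that case we call the two groups in \eqref{eq:clusters} the lower and the upper cluster, and set
\[
L_k=\sum_{i\le m}(d_k^i)^2,\qquad H_k=\sum_{i>m}(d_k^i)^2,\qquad u_k=H_k/L_k .
\]
Whenever $u_k$ is used, we assume $L_0,H_0>0$, which excludes only two proper affine subspaces of initial points. By induction, every $\beta_k$ then lies strictly between the smallest and the largest eigenvalue present in $g_0$, and their coefficients never vanish. So $0<u_k<\infty$ for all $k$. Moreover,
\begin{equation}\label{eq:beta}
\beta_{k+1}=\frac{\ell_k+u_kh_k}{1+u_k},\qquad \ell_k\in[\lambda_1,\delta^2],\quad h_k\in[1-\delta,1],
\end{equation}
where $\ell_k$ and $h_k$ are the Rayleigh quotients of the two parts of $g_k$.

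Logarithms are natural. The letter $C$ denotes a positive absolute constant that may change from line to line. Constants in $O(\cdot)$ are also absolute, except in Section \ref{sec:outlier}.

\section{Dynamics of the Two Clusters}\label{sec:dynamics}

Suppose first that $n=2$. Then \eqref{eq:bb} gives $u_{k+1}=u_k/u_{k-1}^2$, so $r_k=\log u_k$ obeys the well-known recurrence \cite{BB,Dai13}
\begin{equation}\label{eq:linear}
r_{k+1}=r_k-2r_{k-1}.
\end{equation}
Starting from $r_{-1}=r_0=1$, it continues with $-1,-3,-1,5,7,-3,-17,\dots$. A direct expansion shows that each step of \eqref{eq:linear} multiplies the norm
\begin{equation}\label{eq:norm}
Q(r_{k-1},r_k)=\big(2r_{k-1}^2-r_{k-1}r_k+r_k^2\big)^{1/2}
\end{equation}
by exactly $\sqrt2$. The SD method instead has $r_{k+1}=-r_k$, and its oscillation never grows.

Now replace the two eigenvalues by the clusters \eqref{eq:clusters}. Two informal observations guide the proof.
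\begin{enumerate}
\item While $\delta\ll u_k\ll1/\delta$, each cluster acts like a single eigenvalue. An imbalance between the clusters therefore grows until it reaches the edge of this range.
\item When $u_k$ falls below $1/\delta$, the delay makes the method damp the upper cluster for too long, and $u_k$ overshoots to about $\delta^2$. The resulting step has length about $1/\delta^2$ or more, so it reduces $d_k^1$ by a fraction of order at least $1/\kappa_*$.
\end{enumerate}
We will show that the oscillation starts from almost every initial point, that it never dies out, and that its long steps control the whole gradient.

\section{Main Results}\label{sec:main}

We first name the stages of the oscillation.

\begin{definition}[Modes and escape time]\label{def:modes}
Let $A$ be separated.
\begin{enumerate}
\item An index $k$ is \emph{high} if $u_k\ge1/\delta$, \emph{low} if $u_k\le\delta$, and \emph{intermediate} otherwise. It is \emph{deep} if $u_k\le9\delta^2$. Deep indices are low.
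\item The \emph{escape time} of $x_0$ is $k_0=\inf\{k\ge0:u_k\notin(1/3,3)\}$, possibly infinite.
\end{enumerate}
\end{definition}

The slow example of \cite{LS} has $u_k\equiv1$, and hence $k_0=\infty$.

The first proposition bounds the gradient in terms of the sum of the stepsizes. Its proof is the induction of Li and Sun \cite{LS} with two changes. We keep the actual stepsizes, and we work with bands of eigenvalues, in the spirit of Azmi and Kunisch \cite{AK}.

\begin{proposition}\label{prop:sum}
Let $F_0=(3\kappa)^{11\log\kappa}$. For every $A$, every $x_0$ and every $k$ up to termination,
\[
\|g_k\|\le F_0\,2^{-\lambda_1(\alpha_0+\dots+\alpha_{k-1})}\|g_0\|.
\]
\end{proposition}

\begin{proof}
Normalize $\|g_0\|=1$. Put $\theta_k=2^{-\lambda_1\alpha_k}$ and $P_k=\prod_{j<k}\theta_j$. Since $\lambda_1\alpha_k\le1$, we have $\theta_k\ge\max\{1-\lambda_1\alpha_k,1/2\}$. Let $\mu_p=(6/5)^p\lambda_1$. Let $D_k^p$ and $E_k^p$ be the norms of the parts of $g_k$ with eigenvalues in $[\mu_p,\mu_{p+1})$ and in $[\lambda_1,\mu_{p+1})$, respectively.

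If $\beta_k\ge\frac45\mu_p$, every $\lambda\in[\mu_p,\mu_{p+1})$ satisfies $-\frac12\le1-\alpha_k\lambda\le1-\alpha_k\lambda_1$. Therefore
\begin{equation}\label{eq:shrink}
\beta_k\ge\tfrac45\mu_p\quad\Longrightarrow\quad D_{k+1}^p\le\theta_kD_k^p.
\end{equation}
We prove $E_k^p\le(9\kappa^2)^pP_k$ by induction on $p$. The case $p=0$ follows from \eqref{eq:shrink}. For $p\ge1$, put $B=(9\kappa^2)^{p-1}$. Since $E_k^p\le E_k^{p-1}+D_k^p$, it suffices to show $D_k^p\le8\kappa^2BP_k$.

One step multiplies the absolute value of any coefficient by at most $\kappa$, so this holds for $k=0,1$. Suppose it holds for some $k\ge1$. If $D_{k-1}^p\ge2E_{k-1}^{p-1}$, the eigenvalues that are at least $\mu_p$ carry at least $4/5$ of $\|g_{k-1}\|^2$. Then \eqref{eq:shrink} gives the bound for $k+1$. Otherwise,
\[
D_{k+1}^p\le\kappa^2D_{k-1}^p\le2\kappa^2BP_{k-1}\le8\kappa^2BP_{k+1}.
\]
Finally, $E_k^p=\|g_k\|$ for $p=\lfloor\log\kappa/\log(6/5)\rfloor\le5.5\log\kappa$.
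\end{proof}

Next we make the overshoot precise. For separated $A$, define
\[
\psi(U)=\frac{0.85\,U}{1+\delta U},\qquad \Phi(U)=0.64\,\psi(U)^2 .
\]
The function $\psi$ is increasing, with $\psi(1)>0.8$ and $\psi(3)>2$. The function $\psi(U)^2/U$ is increasing on $(0,1/\delta]$. Evaluating at $U=3$ and at $U=1/\delta$ gives
\begin{equation}\label{eq:Phi}
\Phi(U)\ge1.04\,U\quad(3\le U\le1/\delta),\qquad \Phi(1/\delta)\ge\frac1{9\delta^2}.
\end{equation}

\begin{proposition}\label{prop:overshoot}
Let $A$ be separated and $j\ge0$.
\begin{enumerate}
\item If $u_j\ge1$, then $u_{j+2}\le u_{j+1}/\psi(u_j)^2$.
\item Suppose $u_j\ge U\ge u_{j+1}$ with $3\le U\le1/\delta$. Then $u_{j+2}<u_{j+1}$. If $u_{j+1}\le1$, then $u_{j+2}\le1/\Phi(U)$, and otherwise $u_{j+3}\le1/\Phi(U)$.
\end{enumerate}
Both statements also hold with every $u_k$ replaced by $1/u_k$.
\end{proposition}

\begin{proof}
We use only that the clusters lie in $[0,\delta]$ and $[1-\delta,1]$. Let $u=u_j\ge1$, and let $\lambda$ be in the lower and $\lambda'$ in the upper cluster. By \eqref{eq:beta},
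\begin{align*}
(1+u)(\beta_{j+1}-\lambda)&=(\ell_j-\lambda)+u(h_j-\lambda)\ge(1-2\delta)u-\delta\ge0.85\,u,\\
(1+u)|\lambda'-\beta_{j+1}|&\le|\lambda'-\ell_j|+u|\lambda'-h_j|\le1+\delta u.
\end{align*}
The ratio $u_{j+2}/u_{j+1}$ is an average of $(\lambda'-\beta_{j+1})^2$ divided by an average of $(\lambda-\beta_{j+1})^2$. This proves part 1.

In part 2 it gives $u_{j+2}\le u_{j+1}/\psi(U)^2<u_{j+1}$, which settles the case $u_{j+1}\le1$. If $1<u_{j+1}\le1/\delta$, a second application gives
\[
u_{j+3}\le\frac{u_{j+1}}{\psi(u_{j+1})^2\,\psi(U)^2}\le\frac1{\psi(1)^2\psi(U)^2}\le\frac1{\Phi(U)}.
\]
The reflection $\lambda\mapsto1-\lambda$, $\beta\mapsto1-\beta$ exchanges the clusters and gives the statements for $1/u_k$.
\end{proof}

Once the iteration has escaped, it therefore keeps oscillating.

\begin{proposition}\label{prop:oscillation}
Let $A$ be separated and $k_0<\infty$. There is an index $k_1$ with $k_0\le k_1\le k_0+C\log\kappa$ such that:
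\begin{enumerate}
\item from $k_1$ on, no three consecutive indices are intermediate;
\item if a finite interval of indices starts at $k_1$ and contains $q$ deep indices, then at most $7q+12$ of its indices are not high.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $W_j=\max\{u_j,1/u_j\}$ and suppose $3\le W_j<1/\delta$. By symmetry assume $W_j=u_j$. If $u_{j+1}\le u_j$, apply Proposition \ref{prop:overshoot} with $U=u_j$. If $u_j<u_{j+1}<1/\delta$, then $u_{j+2}<u_{j+1}$, and we apply it at index $j+1$ with $U=u_{j+1}$. In the remaining case $j+1$ is high. By \eqref{eq:Phi}, within four steps $W$ either reaches $1/\delta$ or grows by a factor $1.04$. Since $1/\delta\le\sqrt\kappa$, some index $k_1\in[k_0,k_0+C\log\kappa]$ is high or low.

Let $j$ be the last index of a run of high indices, and apply Proposition \ref{prop:overshoot} with $U=1/\delta$. Neither $j+1$ nor $j+2$ is high, and one of $j+2,j+3$ is deep. If $j+1$ is low, then $j+2$ is deep. Thus a high run is followed by at most two intermediate indices and then by a low run containing a deep index. Symmetrically, a low run is followed by at most two intermediate indices and then by a high index. This proves part 1.

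If $j-1$ and $j+1$ are low, the reflected form of Proposition \ref{prop:overshoot} gives
\[
u_j\le u_{j+1}/\psi(1/\delta)^2\le6\delta^3 .
\]
So every index of a low run, except possibly the first and the last, is deep. Each maximal stretch of non-high indices in the given interval therefore has at most six indices that are not deep. Each stretch other than the first and the last contains a deep index, so there are at most $q+2$ stretches. Their total length is at most $q+6(q+2)$.
\end{proof}

High runs can be long, so deep indices need not be frequent. The next proof shows that when they are rare, the gradient is small for another reason.

\begin{proposition}\label{prop:rate}
Let $A$ be separated and $k_0<\infty$. Then for all $k\ge k_0$,
\[
\|g_k\|\le e^{C\log^2\kappa}\;2^{-(k-k_0)/(400\kappa_*)}\,\|g_0\|.
\]
\end{proposition}

\begin{proof}
Since $k_1-k_0\le C\log\kappa$, Proposition \ref{prop:sum} covers $k\le k_1+15$. For larger $k$, let $J=\{k_1,\dots,k-2\}$ and $N=|J|\ge15$. It suffices to prove
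\begin{equation}\label{eq:goal}
\|g_k\|\le2\kappa^{22}F_0\,2^{-N/(400\kappa_*)}\|g_0\|.
\end{equation}
Put $\tau=10\delta^2\sum_{j\in J}\alpha_{j+1}$. If $\tau\ge N/40$, then
\[
\lambda_1\sum_{j<k}\alpha_j\ge\frac{\tau}{10\kappa_*}\ge\frac N{400\kappa_*},
\]
and Proposition \ref{prop:sum} gives \eqref{eq:goal}.

Suppose $\tau<N/40$. By \eqref{eq:beta}, a deep index $j$ has $\beta_{j+1}\le10\delta^2$, so $J$ contains at most $\tau$ deep indices. The number $N'$ of its non-high indices thus satisfies $N'\le7N/40+12<N$. Let $i$ be the last high index in $J$. Then $\|g_i\|\le2\sqrt{H_i}$.

We follow $\sqrt H$ through steps $k_1,\dots,i-1$ and the whole gradient norm through steps $i,\dots,k-1$. The factors contributed by steps $k_1$, $i$ and $i+1$ are each at most $\kappa$. Every other step is step $j+1$ for some $j\in J$, and there are two cases.
\begin{itemize}
\item If $j$ is high, then $j+1\le i-1$ and $\beta_{j+1}\ge\frac{1-\delta}{1+\delta}\ge1-2\delta$. The step multiplies $\sqrt H$ by at most $\frac{2\delta}{1-2\delta}\le3\delta$. There are at least $N-N'-2$ such steps.
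\item If $j$ is not high, we use $\alpha_{j+1}\ge1$. For every eigenvalue $\lambda$ it gives $|1-\lambda\alpha_{j+1}|\le\alpha_{j+1}\le(3\delta)^{-2}\exp(10\delta^2\alpha_{j+1})$.
\end{itemize}
Multiplying these bounds,
\[
\|g_k\|\le2\kappa^3(3\delta)^{N-3N'-2}e^{\tau}\|g_{k_1}\|
\le2\kappa^3(3\delta)^{19N/40-38}e^{N/40}F_0\|g_0\|.
\]
Now $(3\delta)^{-38}\le\kappa^{19}$, and $(3\delta)^{19/40}e^{1/40}\le0.15^{19/40}e^{1/40}<1/2$. This proves \eqref{eq:goal}.
\end{proof}

It remains to show that late escape is rare.

\begin{proposition}\label{prop:escape}
There is an absolute constant $\delta_0\in(0,1/20]$ with the following property. Let $\delta\le\delta_0$, and let $w_L,w_H$ be unit vectors in the spectral subspaces of the lower and the upper cluster. For every integer $T\ge0$, the set of $s\in\mathbb R$ for which $g_0=w_L+e^{s/2}w_H$ has $k_0>T$ has diameter at most $C(4/5)^T$.
\end{proposition}

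\begin{proof}
If $k_0>T$, then $\beta_0,\dots,\beta_{T+1}\in[1/5,4/5]$ by \eqref{eq:beta}. The numbers $t_j=\log\frac{\beta_j}{1-\beta_j}$ thus lie in $[-\log4,\log4]$. Write $w_L+w_H=\sum_iw_iv_i$. For $0\le k\le T$, the identity $\sum_i(\lambda_i-\beta_{k+1})(d_k^i)^2=0$ says that $s=G_k(t)$, where
\[
G_k(t)=\log\frac{\sum_{i\le m}w_i^2(\beta_{k+1}-\lambda_i)\prod_{j<k}(\beta_j-\lambda_i)^2}
{\sum_{i>m}w_i^2(\lambda_i-\beta_{k+1})\prod_{j<k}(\lambda_i-\beta_j)^2}.
\]
Regard $G_k$ as a function of independent variables $t_j\in[-\log4,\log4]$. It does not depend on $t_k$. The derivative $\partial G_k/\partial t_{k+1}$, and half of $\partial G_k/\partial t_j$ for $j<k$, are averages of numbers of the form
\[
\beta(1-\beta)\Big(\frac1{\beta-\lambda}+\frac1{\lambda'-\beta}\Big),
\qquad\beta\in[\tfrac15,\tfrac45],\ \ \lambda\in[0,\delta],\ \ \lambda'\in[1-\delta,1].
\]
Each such number is $1+O(\delta)$.

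Take two values $s,s'$ with $k_0>T$, and let $\xi_j=t'_j-t_j$. By the mean value theorem,
\begin{equation}\label{eq:mvt}
s'-s=\xi_{k+1}+2\sum_{j<k}\xi_j+O\Big(\delta\sum_{j\le k+1}|\xi_j|\Big),\qquad0\le k\le T.
\end{equation}
Subtracting consecutive equations gives $\xi_{k+2}=\xi_{k+1}-2\xi_k+O(\delta\sum_{j\le k+2}|\xi_j|)$. With $Q_k=Q(\xi_k,\xi_{k+1})$ as in \eqref{eq:norm}, it follows that
\[
Q_{k+1}\ge\sqrt2\,Q_k-C\delta\sum_{j\le k+1}Q_j,\qquad0\le k<T.
\]
If $Q_{j+1}\ge\frac54Q_j$ for all $j<k$, then $\sum_{j\le k}Q_j\le5Q_k$, and so
\[
(1+C\delta)Q_{k+1}\ge(\sqrt2-5C\delta)Q_k .
\]
For small $\delta_0$ this gives $Q_{k+1}\ge\frac54Q_k$. By induction, $(5/4)^TQ_0\le Q_T\le C$. Finally, \eqref{eq:mvt} with $k=0$ gives $|s'-s|\le CQ_0$.
\end{proof}

The main theorem now follows.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds for the BB method on every problem \eqref{eq:problem}. Let
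\[
\theta=1-\frac1{C\kappa_*},\qquad F=e^{C\log^2(2\kappa)}.
\]
For Lebesgue-almost every $x_0$ there is a finite integer $k_*=k_*(x_0)\ge0$ such that
\[
|d_k^i|\le\|g_k\|\le F\,\theta^{\,k-k_*}\|g_0\|\qquad\text{for all }k\ge k_*\text{ and }1\le i\le n.
\]
If $x_0-x^*$ is a standard Gaussian vector, then $\mathbb P(k_*>T)\le C\sqrt n\,(4/5)^T$ for all $T\ge0$. In particular, the complexity bound \eqref{eq:complexity} holds.
\end{theorem}

\begin{proof}
We use $2^{-x}\le1-x/2$ for $0\le x\le1$. If $\delta>\delta_0$, then $\lambda_1\alpha_j\ge1/\kappa\ge\delta_0^2/\kappa_*$, and Proposition \ref{prop:sum} proves the theorem with $k_*=0$.

If $\delta\le\delta_0$, take $k_*=k_0$. Proposition \ref{prop:rate} gives the estimate whenever $k_0<\infty$. Let $x_0-x^*=z_L+z_H$ be standard Gaussian, split according to the clusters, and condition on the directions of $z_L$ and $z_H$. Then $g_0$ is a positive multiple of $w_L+e^{s/2}w_H$ for fixed unit vectors $w_L,w_H$, and
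\[
s=\log\|z_H\|^2-\log\|z_L\|^2+\text{const}.
\]
The two squared norms are independent $\chi^2$ variables. With $a=m/2$, the density of $\log\|z_L\|^2$ has maximum $a^ae^{-a}/\Gamma(a)\le\sqrt n$, by Stirling's inequality. The density of $s$ obeys the same bound. Since $k_0$ is unchanged by scaling $g_0$, Proposition \ref{prop:escape} gives the tail estimate. Letting $T\to\infty$ shows that $\{k_0=\infty\}$ has Gaussian measure zero, and hence Lebesgue measure zero.
\end{proof}

\noindent\textbf{Remark 1}: The bounds of \cite{LS,YY} give order $\kappa$ iterations per digit, and Theorem \ref{thm:main} gives order $\kappa_*$. For example, let $A=B+\sigma P$ be a penalty Hessian, where $B$ is positive definite and $P\ne0,I$ is an orthogonal projector. Then $\kappa$ grows linearly in $\sigma$. Weyl's inequalities with $m=\dim\ker P$ show that $\kappa_*$ is at most the condition number of $B$ for every $\sigma\ge0$.

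\medskip
\noindent\textbf{Remark 2}: Proposition \ref{prop:rate} is deterministic and has an explicit rate. If $\kappa\ge400\kappa_*$, it applies with $k_0=0$ to every initial point with $u_0\notin(1/3,3)$. Its constants do not depend on $n$, and we have not tried to optimize them.

\medskip
\noindent\textbf{Remark 3}: The theorem gives no gain when $\kappa_*$ is comparable to $\kappa$, and there the order cannot be improved in general. In \cite{LJH}, an open set of initial points has $\beta_k-\lambda_1$ bounded away from zero. These differences are unchanged if the spectrum is translated and $g_0$ is kept fixed. Translating $\lambda_1$ toward zero gives open sets of initial points with rate $1-O(1/\kappa)$.

\section{Examples with Matching Linear Rate}\label{sec:examples}

For separated $A$, define the worst rate among the initial points that escape:
\[
\rho_*(A)=\sup\{\rho(x_0):k_0<\infty\}.
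\]
If $\delta\le\delta_0$, then $\rho(x_0)\le\rho_*(A)$ for almost every $x_0$. We bound $\rho_*(A)$ from below with two families of trajectories of asymptotic period seven. An attracting cycle of this period was found by computer in \cite{LJH}, for one four-point spectrum. Our cycles are unstable, use three eigenvalues, and exist for all small values of a parameter.

\begin{proposition}\label{prop:cycles}
Let $(c_k)$ be the $7$-periodic extension of one of the patterns
\[
\mathrm{I}:\ \big(1,1,1,\tfrac12,-\tfrac32,-\tfrac52,\tfrac12\big),\qquad
\mathrm{II}:\ (1,1,1,1,0,-2,-2).
\]
Suppose that $\lambda\ne\lambda'$ and $\lambda+\omega(\lambda'-\lambda)$ are eigenvalues of $A$, where $\omega>0$ is smaller than an absolute constant. Then there is a gradient $g_0$ with exactly these three eigenvalues present, such that
\[
Z_k=\frac{\beta_k-\lambda}{\lambda'-\beta_k}=\omega^{c_k}\big(\zeta_k+O(\sqrt\omega)\big)\qquad\text{for all }k\ge0.
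\]
Here $(\zeta_k)$ is a positive $7$-periodic sequence depending only on the pattern, and $\zeta_k=1/2$ whenever $c_k=1$.
\end{proposition}

\begin{proof}
Let the squared coefficients at $\lambda$, $\lambda+\omega(\lambda'-\lambda)$ and $\lambda'$ be in the ratio $1:X_k:Y_k$. Then \eqref{eq:bb} becomes
\[
X_{k+1}=X_k\Big(1-\omega-\frac\omega{Z_k}\Big)^2,\qquad
Y_{k+1}=\frac{Y_k}{Z_k^2},\qquad
Z_{k+1}=\frac{\omega X_k+Y_k}{1+(1-\omega)X_k},
\]
and the initial SD step is the constraint $Z_0=Z_1$. Let $(a_k)$ be the $7$-periodic extension of
\[
\mathrm{I}:\ \big(\tfrac92,\tfrac52,\tfrac12,-\tfrac32,-\tfrac52,\tfrac12,\tfrac{11}2\big),\qquad
\mathrm{II}:\ (6,4,2,0,-2,-2,2).
\]
In both cases $a_{k+1}=a_k-2c_k$, $c_{k+1}=\min\{a_k,1\}$ and $a_k\ne1$. Substituting $Y_k=\omega^{a_k}\hat Y_k$ and $Z_k=\omega^{c_k}\hat Z_k$ gives $\hat Y_{k+1}=\hat Y_k/\hat Z_k^2$ and
\[
X_{k+1}=X_k\Big(1-\omega-\frac{\omega^{1-c_k}}{\hat Z_k}\Big)^2,\qquad
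\hat Z_{k+1}=\frac{\omega^{1-c_{k+1}}X_k+\omega^{a_k-c_{k+1}}\hat Y_k}{1+(1-\omega)X_k}.
\]
Only nonnegative integer powers of $\sqrt\omega$ occur. So the seven-step map $R_\omega$ on $(X,\hat Y,\hat Z)$ is smooth in the parameter $\sqrt\omega$, including at zero.

Set $\omega=0$. Then $X_{k+1}=X_k$ unless $c_k=1$. Also $\hat Z_{k+1}$ equals $X_k/(1+X_k)$ if $c_{k+1}=1$, and $\hat Y_k/(1+X_k)$ otherwise. Since $c_6<1=c_7$, the image of $R_0$ lies in the surface $\Sigma=\{\hat Z=X/(1+X)\}$. This surface is also the initial constraint at $\omega=0$.

Starting on $\Sigma$, the steps with $c_k=1$ send $X$ successively to $X^{-1},X^{-3},X^{-1}$ and, in pattern II, to $X^5$. Each $\hat Y_k$ is a positive smooth function of $X_0$ times a power of $\hat Y_0$. For $k=0,\dots,7$, these powers are
\[
\mathrm{I}:\ (1,1,1,1,-1,-3,-1,5),\qquad \mathrm{II}:\ (1,1,1,1,1,-1,-3,-1).
\]
Hence $R_0$ acts on $\Sigma$ by
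\[
\mathrm{I}:\ (X,\hat Y)\mapsto\big(X^{-1},\phi_1(X)\hat Y^5\big),\qquad
\mathrm{II}:\ (X,\hat Y)\mapsto\big(X^5,\phi_2(X)\hat Y^{-1}\big),
\]
with $\phi_1,\phi_2>0$. In each case there is a positive fixed point $z_0$ with $X=1$. Let $\zeta_k$ be the value of $\hat Z_k$ along its orbit. Since $X_k\equiv1$ on this orbit, $\zeta_k=1/2$ when $c_k=1$. The derivative $DR_0(z_0)$ has eigenvalues $5$ and $-1$ on the tangent plane of $\Sigma$, and eigenvalue $0$ with an eigenvector transversal to $\Sigma$. As $1$ is not an eigenvalue, $z_0$ continues to a fixed point $z_\omega$ of $R_\omega$, smooth in $\sqrt\omega$.

It remains to meet the initial constraint. In the Banach space of sequences $(e_j)_{j\ge0}$ in $\mathbb R^3$ with norm $\sup_j2^j\|e_j\|$, consider the equations
\[
e_{j+1}=R_\omega(z_\omega+e_j)-z_\omega\quad(j\ge0),\qquad
\hat Z_0=\hat Z_1\ \text{ at the point }z_\omega+e_0 .
\]
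They are $C^1$ in $(e,\sqrt\omega)$ and hold at $(0,0)$. Their linearization in $e$ there is invertible. Indeed, along an eigenvalue $\mu\in\{5,-1\}$, the equation $e_{j+1}-\mu e_j=f_j$ has the unique solution $e_j=-\sum_{i\ge j}\mu^{j-i-1}f_i$ in this space. Along the eigenvalue $0$, it determines $e_j$ for $j\ge1$, and the constraint determines $e_0$ by transversality. The implicit function theorem gives a solution of norm $O(\sqrt\omega)$, which is the required trajectory.
\end{proof}

\begin{proposition}\label{prop:lower}
If $\delta$ is smaller than an absolute constant, then
\[
1-\frac C{\kappa_*}\le\rho_*(A)\le2^{-1/(400\kappa_*)}.
\]
\end{proposition}

\begin{proof}
The upper bound follows from Proposition \ref{prop:rate}. For the lower bound we may assume $\kappa_*>2$. By \eqref{eq:kappa}, either $\lambda_m=\delta^2$ or $\lambda_{m+1}=1-\delta$.

In the first case, use pattern I with $\lambda=\lambda_1$, $\lambda'=1$ and middle eigenvalue $\lambda_m$. Then $0<\omega\le\delta^2$, and $\beta_k\ge\lambda_1+(\lambda_m-\lambda_1)/3\ge\delta^2/3$ for all $k$. In the second case, use pattern II with $\lambda=1$, $\lambda'=\lambda_1$ and middle eigenvalue $\lambda_{m+1}$. Then $\delta\le\omega\le2\delta$, and $\beta_k\ge1/(1+Z_k)\ge\delta^2/C$ for all $k$.

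In both cases $\beta_0\notin[1/5,4/5]$, so $k_0=0$. Every step multiplies the nonzero coefficient at $\lambda_1$ by $1-\lambda_1/\beta_k\ge1-C/\kappa_*$.
\end{proof}

Thus both terms in \eqref{eq:kappa}, including the square, are needed for the initial points that escape. The examples are individual trajectories, and we do not claim that their rate is attained on a set of positive measure.

\section{The Exact Rate for a Single Outlier}\label{sec:outlier}

We now fix $\lambda_1,\dots,\lambda_{n-1}$ and let $\lambda_n\to\infty$. The rescaled sequence $\log u_k$ then follows a piecewise linear recurrence, similar to the simplified models of Dai and Fletcher \cite{DF}. We first count the long steps of this recurrence.

\begin{proposition}\label{prop:count}
Suppose that $y_{k+1}=y_k-2\max\{y_{k-1},-1\}$ for $k\ge1$, and that $\max\{|y_0|,|y_1|,|y_2|\}\ge1/3$. Then for every $N$, at least $\frac37N-C$ indices $k<N$ have $y_k\le-1.1$.
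\end{proposition}

\begin{proof}
If $y_0,\dots,y_r>-1$, these terms satisfy \eqref{eq:linear}. Hence $2y_k=-y_{k+1}-y_{k+3}<2$, and so $|y_k|<1$, for $k\le r-3$. Since the norm \eqref{eq:norm} grows by $\sqrt2$ at each step, this forces $r\le C$. A term that is at most $-1$ therefore appears within $C$ steps.

Now suppose $y_{j-1}\le-1$ and $y_j=x>-1.1$. Put $x'=\max\{x,-1\}\le x+0.1$. Then
\begin{gather*}
y_{j+1}=x+2,\qquad y_{j+2}=x+2-2x',\qquad y_{j+3}=-x-2-2x',\\
y_{j+4}\le y_{j+3}-2y_{j+2}=-3x-6+2x'\le-x-5.8<-4.7,\\
y_{j+5}\le\min\{y_{j+4}+2,\ y_{j+4}-2y_{j+3}\}\le\min\{-x-3.8,\ 5x-1.4\}\le-3.4,\\
y_{j+6}\le y_{j+5}+2\le-1.4 .
\end{gather*}
After its first term that is at most $-1$, the sequence thus splits into single terms that are at most $-1.1$ and blocks of seven whose last three terms are at most $-1.1$.
\end{proof}

To turn this count into a rate, we use two ideas of Yang and Yuan \cite{YY}: the passage to an ergodic invariant measure, and the weighted inequality for the two extreme eigenvalues. We apply the latter inside the lower cluster.

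\begin{theorem}\label{thm:outlier}
Fix $0<\lambda_1\le\dots\le\lambda_{n-1}$ with $K=\lambda_{n-1}/\lambda_1>1$. Then
\[
\lim_{\lambda_n\to\infty}\rho_*(A)=\Big(\frac{K-1}{K+1}\Big)^{3/7}.
\]
In particular, almost every initial point has rate at most $\big(\frac{K-1}{K+1}\big)^{3/7}+o(1)$, while the worst-case rate $\frac{\kappa-1}{\kappa+1}$ tends to one.
\end{theorem}

\begin{proof}
Write $\vartheta=\frac{K-1}{K+1}$. For large $\lambda_n$ we have $m=n-1$ and $\kappa_*=K$. After scaling, the lower cluster lies in $[\delta^2/K,\delta^2]$, the upper cluster is $\{1\}$, and $\delta\to0$. Error terms in this proof may depend on $K$, but not on $x_0$.

\emph{Lower bound.} Use pattern I with the eigenvalues $\lambda_1,\lambda_{n-1},1$. This trajectory has $k_0=0$. Three steps in each period have $\beta_k/\lambda_1\to(K+1)/2$, and the other four have $\beta_k/\lambda_1\to\infty$, uniformly in $k$. Each period multiplies the coefficient at $\lambda_1$ by $\vartheta^3+o(1)$. Hence $\rho_*(A)\ge\vartheta^{3/7}-o(1)$.

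\emph{Reduction to a stationary sequence.} For the upper bound, take $x_0$ with $k_0<\infty$. We may assume $\rho=\rho(x_0)\ge\vartheta$. Put
\[
p_k^i=\frac{(d_k^i)^2}{\|g_k\|^2},\qquad
\gamma_k=\Big(\sum_ip_k^i(1-\lambda_i/\beta_k)^2\Big)^{1/2}=\frac{\|g_{k+1}\|}{\|g_k\|}.
\]
The pairs $(p_k,\beta_k)$ lie in a compact set and satisfy
\begin{equation}\label{eq:closed}
\beta_{k+1}=\sum_i\lambda_ip_k^i,\qquad\gamma_k^2\,p_{k+1}^i=(1-\lambda_i/\beta_k)^2p_k^i .
\end{equation}
These relations and part 1 of Proposition \ref{prop:oscillation} define a compact shift-invariant set of sequences, which contains our sequence from $k_1$ on. Take a weak limit of the empirical measures of its shifts, along times that realize the limit superior $\rho$. The limit is shift-invariant. Since $\log\gamma_0$ is upper semicontinuous and bounded above, the limit satisfies $\mathbb E\log\gamma_0\ge\log\rho$. We pass to an ergodic component with the same property, and from now on $(p_k,\beta_k)$ denotes this stationary sequence.

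Almost surely $\gamma_k>0$, so by \eqref{eq:closed} a zero weight stays zero. By ergodicity there is a fixed set $S$ such that, almost surely, $p_k^i>0$ exactly when $i\in S$. We have $S\ne\{n\}$, since otherwise $\gamma_k=0$. For $i\in S$,
\[
\frac1N\sum_{k<N}\big(\log|1-\lambda_i/\beta_k|-\log\gamma_k\big)=\frac{\log p_N^i-\log p_0^i}{2N}.
\]
The right side tends to zero in probability by stationarity. The summand on the left has an integrable positive part. Birkhoff's theorem therefore gives
\begin{equation}\label{eq:equal}
\mathbb E\log|1-\lambda_i/\beta_0|=\mathbb E\log\gamma_0\ge\log\rho\qquad(i\in S).
\end{equation}
Define the growth factor $\gamma_k^L$ of the lower cluster by $(\gamma_k^L)^2=\gamma_k^2(1-p_{k+1}^n)/(1-p_k^n)$. The same argument gives $\mathbb E\log\gamma_0^L=\mathbb E\log\gamma_0\ge\log\vartheta$. Also $\gamma_k^L\le K$, because $|1-\lambda_i/\beta_k|\le K$ for $i<n$. Hence
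\begin{equation}\label{eq:L1}
\mathbb E|\log\gamma_0^L|=O(1).
\end{equation}

\emph{The gain from a long step.} Let $\lambda_-\le\lambda_+$ be the extreme eigenvalues with index in $S\setminus\{n\}$. Almost surely $\beta_k\ge\lambda_-$. Put $w=\lambda_+/(\lambda_-+\lambda_+)$ and
\[
V(\beta)=(1-\lambda_-/\beta)^w\,|1-\lambda_+/\beta|^{1-w}.
\]
On $[\lambda_-,\lambda_+]$, the weighted AM--GM inequality gives $V\le\frac{\lambda_+-\lambda_-}{\lambda_++\lambda_-}\le\vartheta$. Let $\nu=\vartheta^{K+1}$. On $[\lambda_+,(1+\nu)\lambda_+]$ we have $V\le\nu^{1-w}\le\vartheta$, and for larger $\beta$ we have $V\le1$. By \eqref{eq:equal},
\begin{equation}\label{eq:freq}
\log\rho\le\mathbb E\log V(\beta_0)\le\mathbb P\big(\beta_0\le(1+\nu)\lambda_+\big)\,\log\vartheta.
\end{equation}
It remains to show that this probability is at least $3/7-o(1)$. It equals one if $n\notin S$, so assume $n\in S$.

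\emph{The frequency of long steps.} Let $M=\log(1/\delta^2)$, $u_k=p_k^n/(1-p_k^n)$ and $y_k=M^{-1}\log u_k$. If $y_k\le-1.05$ and $\delta$ is small, then
\begin{equation}\label{eq:long}
\beta_{k+1}\le\lambda_++\delta^{2.1}\le(1+\nu)\lambda_+ ,
\end{equation}
because $\lambda_+\ge\delta^2/K$. By \eqref{eq:closed},
\[
u_{k+1}=\frac{u_k}{(\gamma_k^L)^2}\Big(\frac{1-\beta_k}{\beta_k}\Big)^2,\qquad
\frac{\beta_k}{1-\beta_k}=\frac{\ell_{k-1}+u_{k-1}}{1-\ell_{k-1}},
\]
where $\ell_{k-1}\in[\delta^2/K,\delta^2]$. Taking logarithms and using \eqref{eq:L1}, we get
\[
y_{k+1}=y_k-2\max\{y_{k-1},-1\}+e_k,\qquad\mathbb E|e_k|=O(1/M).
\]
Let $\bar y$ solve this recurrence without the errors, starting from $y_0,y_1$. Induction gives $|y_k-\bar y_k|\le2^k\sum_{1\le j<k}|e_j|$. Fix $N\ge3$. By Markov's inequality, with probability $1-o(1)$ we have $|y_k-\bar y_k|\le0.05$ for all $k<N$.

One of the indices $0,1,2$ is high or low, which means $|y_k|\ge1/2$ there. On the above event, Proposition \ref{prop:count} therefore applies to $\bar y$. By stationarity,
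\[
N\,\mathbb P(y_0\le-1.05)\ge(1-o(1))\big(\tfrac37N-C\big).
\]
Let $\delta\to0$ and then $N\to\infty$. Together with \eqref{eq:freq} and \eqref{eq:long}, this gives $\rho_*(A)\le\vartheta^{3/7}+o(1)$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have shown that from almost every initial point, the BB method on a strongly convex quadratic has rate at most $1-\frac1{C\kappa_*}$, where $\kappa_*\le\lambda_{n-1}/\lambda_1$. For spectra with a large gap, this improves the sharp worst-case bound by an unbounded factor in the number of iterations per digit. Among the initial points that escape, the order $\kappa_*$ is attained, and for a single outlier the limiting worst rate is $\big(\frac{K-1}{K+1}\big)^{3/7}$. It remains open whether removing a larger null set raises the exponent $3/7$, and which spectra with three or more clusters admit a similar improvement.

\end{document}
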